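\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\tX}{\widetilde{\mathbb{X}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\HS}{\mathcal{L}_2^0}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Singular backward stochastic Volterra integral equations\\
in mixed norm spaces: the exact class of kernels}
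\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backward stochastic Volterra integral equations (BSVIEs) with values in a Hilbert space are studied in $L^p(\Omega;L^q(0,T))$, $1<p,q<\infty$, and in $L^q(0,T;L^p(\Omega))$, $1<p<\infty$, $1\le q<\infty$. The generator is random and is Lipschitz in $Y(s)$, $Z(t,s)$, $Z(s,t)$ with three deterministic measurable kernels. We call the kernels admissible if every equation whose Lipschitz kernels are bounded by a multiple of them has an adapted M-solution. For each of the above spaces we give a necessary and sufficient condition for admissibility, and show that it implies uniqueness and stability. For $p=q=2$ the condition is strictly weaker than that of Wang and Zheng. In the first scale it does not depend on $p$, so their theorem extends to all moments $1<p<\infty$. Admissible kernels with a nonzero $Z(s,t)$ component exist exactly when $q\le2$ in the first scale, and exactly when $p,q\le2$ in the second. The kernel of fractional Brownian motion with Hurst index $h\ne\frac12$ can be this component in the first scale exactly when $q<1/\max\{h,1-h\}$. Forward equations and a control problem with linear dynamics are treated as applications.
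\end{abstract}

\noindent\textbf{Keywords.} singular kernel, backward stochastic Volterra integral equations, adapted M-solution, mixed norm spaces, maximum principle.

\section{Introduction}

We fix a horizon $T>0$ and two nonzero real separable Hilbert spaces $H$ and $V$, of finite or infinite dimension. The space of Hilbert--Schmidt operators from $V$ to $H$ is denoted by $\HS$. A cylindrical Brownian motion $W$ over $V$ is given on a complete probability space $(\Omega,\cF,\PP)$, and $\FF=\{\cF_t\}_{t\in[0,T]}$ is its augmented filtration.

We are concerned with the backward stochastic Volterra integral equation (BSVIE)
\begin{equation}\label{bsvie}
Y(t)=\psi(t)+\int_t^Tg(t,s,Y(s),Z(t,s),Z(s,t))\,ds-\int_t^TZ(t,s)\,dW(s),\qquad t\in[0,T].
\end{equation}
The \emph{free term} $\psi$ and the \emph{generator} $g$ take values in $H$. The generator is Lipschitz in its last three variables with constants $a(t,s)$, $b(t,s)$ and $c(t,s)$, respectively. These three functions may be unbounded, and we call them the \emph{kernels} of $g$.

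Equation \eqref{bsvie} extends the backward stochastic differential equations of Pardoux--Peng \cite{PP}. A version without $Z(s,t)$ was considered by Lin \cite{Lin}. The general form and the notion of adapted M-solution are due to Yong \cite{Y06,Y08}, who needed them for the control of forward Volterra equations. Hilbert space versions were given by Anh--Grecksch--Yong \cite{AGY}. Two later lines of work are relevant here.
\begin{itemize}
\item Singular kernels: Hamaguchi \cite{H} treated convolution kernels on an infinite horizon. Using a class of kernels from Hamaguchi--Wang \cite{HW}, Wang--Zheng \cite[Theorem 3.3]{WZ} proved well-posedness in $L^2(\Omega\times(0,T))$ under the conditions
\begin{equation}\label{wz1}
\int_0^T\!\!\int_t^Ta(t,s)^2dsdt<\infty,\qquad \sup_t\int_t^Tb(t,s)^2ds<\infty,\qquad\esssup_t\int_t^Tc(t,s)^2ds<\infty,
\end{equation}
together with the requirement that, for each $\eps>0$, some partition $0=U_0<\dots<U_m=T$ satisfies
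\begin{equation}\label{wz2}
\max_i\ \esssup_{U_i<t<U_{i+1}}\int_t^{U_{i+1}}c(t,s)^2ds<\eps.
\end{equation}
Asadzade--Mahmudov \cite{AM} carried this result over to mean-field equations.
\item Other exponents: In finite dimensions, Wang \cite{W} obtained M-solutions in $L^p(\Omega\times(0,T))$ for $1<p<2$, under higher integrability of the kernels. Shi--Wang--Yong \cite[Example 3.3]{SWY} showed that, for $p>2$, the M-solution need not inherit the $p$-integrability of the free term. Hamaguchi--Taguchi \cite[Theorem 3.4]{HT} proved estimates in $L^p(\Omega;L^2(0,T))$ for $p\ge2$ and constant kernels.
\end{itemize}

The kernel assumptions in these papers are sufficient conditions. Our aim is to determine exactly which kernels and which exponents allow a theorem of the type \cite[Theorem 3.3]{WZ}. The next example shows why the two questions belong together.

\begin{example}\label{exintro}
Let $K_h(s,t)$, $t<s$, be the kernel that represents fractional Brownian motion of Hurst index $h\ne\frac12$ as a Wiener integral \cite{DU,N}. Suppose that a controlled forward equation has the noise term $\int_0^sK_h(s,t)\sigma(X(t),u(t))\,dW(t)$. Its adjoint equation has the form \eqref{bsvie}, with $c(t,s)$ a multiple of $K_h(s,t)$. Since $\int_t^TK_h(s,t)^2ds\to\infty$ as $t\to0$, condition \eqref{wz1} fails. In \cite[Section 3.3]{WZ} this kernel is used only in front of $Y(s)$. We will see that this restriction cannot be avoided in $L^2$, and that it disappears when the exponent in time is lowered below $1/\max\{h,1-h\}$.
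\end{example}

We work in the spaces $L^p(\Omega;L^q(0,T))$ with $1<p,q<\infty$, and $L^q(0,T;L^p(\Omega))$ with $1<p<\infty$, $1\le q<\infty$. A triple of deterministic kernels is \emph{admissible} for such a space if \eqref{bsvie} is solvable there for every free term in the space and every random generator that vanishes at zero and has kernels $\lambda(a,b,c)$ for some $\lambda>0$. Multiples are allowed because \eqref{wz1}--\eqref{wz2} allow them. The contributions are as follows.
\begin{itemize}
\item Kernels: We attach a deterministic number $\rho_q(a,c)$ to the pair $(a,c)$, see \eqref{rho}. By Theorem \ref{main}, $(a,b,c)$ is admissible for $L^p(\Omega;L^q(0,T))$ if and only if $\int_t^Tb(t,s)^2ds$ is essentially bounded and $\rho_q(a,c)=0$. Solutions are then unique and stable. Otherwise we construct an equation with no solution in that space, even if $H=V=\mathbb R$. For $p=q=2$ the condition is strictly weaker than \eqref{wz1}--\eqref{wz2}, in both $a$ and $c$.
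\item Exponents: The condition does not involve $p$, and for $q>2$ it forces $c=0$. In $L^q(0,T;L^p(\Omega))$ the criterion is the same, except that $p>2$ also forces $c=0$.
\item Method: Existence follows from one contraction on the whole interval, in a norm with a measurable weight. The converse shows that this argument reaches every admissible triple. It combines a separation argument with a generator whose sign oscillates rapidly with the Brownian path.
\end{itemize}

Section 2 introduces the spaces and the number $\rho_q$. Section 3 contains the main theorem, a forward counterpart and examples. A control problem is discussed in Section 4, and Section 5 concludes. Detailed comparisons with earlier assumptions are in the Appendix.

\section{Preliminaries}

Let $\Delta^*=\{(t,s):0\le t<s\le T\}$ and $\E_t=\E[\,\cdot\,|\cF_t]$. We write $|\cdot|$ for Hilbert space norms and for Lebesgue measure, and $\|\cdot\|_q$ for the norm of $L^q(0,T)$. Throughout, $r\in(1,\infty]$ is the exponent conjugate to $q$. Processes are $\mathcal B([0,T])\otimes\cF_T$-measurable and are identified when they agree almost everywhere. Adapted processes are taken progressively measurable, jointly with their parameters.

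The symbol $\X$ stands for one of the spaces
\[
\X_{p,q}=L^p(\Omega;L^q(0,T)),\ \ 1<p,q<\infty;\qquad
\tX_{p,q}=L^q(0,T;L^p(\Omega)),\ \ 1<p<\infty,\ 1\le q<\infty.
\]
Let $\X(H)$ consist of the $H$-valued processes $\xi$ with $\|\xi\|_\X:=\|\,|\xi|\,\|_\X<\infty$, and let $\X_\FF(H)$ be its adapted part. Let $\cZ$ be the Banach space of all $Z:[0,T]^2\times\Omega\to\HS$ such that $Z(t,\cdot)$ is adapted and
\[
[Z](t):=\Big(\int_0^T|Z(t,s)|^2ds\Big)^{1/2}
\]
belongs to $\X$. The solution space is $\cH_\X=\X_\FF(H)\times\cZ$. For $p=q=2$ it is the space $\cH^2[0,T]$ of \cite{WZ}. For $\Gamma\in\cF_T$ and deterministic $f$, the inequalities of Minkowski and H\"older give, in both scales,
\begin{equation}\label{holder}
\|\one_\Gamma f\|_\X=\PP(\Gamma)^{1/p}\|f\|_q,\qquad
\big\|\E[\one_\Gamma|\xi(\cdot)|]\big\|_q\le\PP(\Gamma)^{1-1/p}\|\xi\|_\X.
\end{equation}

A \emph{kernel} is a Borel function $k:\Delta^*\to[0,\infty)$, and $k=0$ means that $k$ vanishes almost everywhere. We put $\|k\|_*=\esssup_t(\int_t^Tk(t,s)^2ds)^{1/2}$. For kernels $a,c$ and a measurable function $x\ge0$ on $(0,T)$, define
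\[
K_ax(s)=\int_0^sa(t,s)x(t)\,dt,\qquad S_cx(s)=\Big(\int_0^sc(t,s)^2x(t)^2dt\Big)^{1/2},\qquad\Phi_{a,c}=K_a+S_c,
\]
\[
N_q(a,c)=\sup\{\|\Phi_{a,c}x\|_r:\ x\ge0,\ \|x\|_r\le1\}\in[0,\infty].
\]
The expression $\Phi_{a,c}x$ is increasing, subadditive and positively homogeneous, both in $x$ and in the pair $(a,c)$. Directly from the definitions,
\begin{equation}\label{special}
N_2(a,0)\le\|a\|_{L^2(\Delta^*)},\qquad N_2(0,c)=\|c\|_*,\qquad N_1(a,c)=\|\Phi_{a,c}1\|_\infty.
\end{equation}

A \emph{weight} is a Borel function $w:[0,T]\to(0,\infty)$ such that $w$ and $1/w$ are bounded. It need not be monotone. With $k^w(t,s)=k(t,s)w(t)/w(s)$ we have $\Phi_{a^w,c^w}x=w^{-1}\Phi_{a,c}(wx)$. Define
\begin{equation}\label{rho}
\rho_q(a,c)=\inf\{N_q(a^w,c^w):\ w\text{ is a weight}\}.
\end{equation}
Then $\rho_q(\lambda a,\lambda c)=\lambda\rho_q(a,c)$ for $\lambda>0$, and $\rho_q(a,c)$ is finite exactly when $N_q(a,c)$ is. Finally, set
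\[
\rho_\X(a,c)=\begin{cases}\infty&\text{if }\X=\tX_{p,q},\ p>2\text{ and }c\ne0,\\ \rho_q(a,c)&\text{otherwise.}\end{cases}
\]
The following two facts are enough to compute $\rho_q$ for the usual kernels.

\begin{proposition}\label{test}
{\rm(i)} Suppose that $N_q(a,c)<\infty$ and that, for each $\eps>0$, $[0,T]$ can be split into finitely many intervals $I$ with $N_q(a\one_{I\times I},c\one_{I\times I})\le\eps$. Then $\rho_q(a,c)=0$.

{\rm(ii)} If $q>2$ and $c\ne0$, then $\sup_{|F|>0}\|S_c\one_F\|_r/\|\one_F\|_r=\infty$. In particular, $\rho_q(a,c)=\infty$.
\end{proposition}

\begin{proof}
(i) Number the intervals $I_1,\dots,I_m$ from left to right, and let $D=\bigcup_iI_i\times I_i$. The operator with kernels $(a\one_D,c\one_D)$ acts on each interval separately, so $N_q(a\one_D,c\one_D)\le\eps$. Let $0<\eta<1$ and $w=\eta^{-i}$ on $I_i$. Then $k^w\le k\one_D+\eta k$ for every kernel $k$. Hence $\rho_q(a,c)\le\eps+\eta N_q(a,c)$.

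(ii) For some $\eta>0$ the set $\{t:\int_t^Tc(t,s)ds\ge\eta\}$ has positive measure. For a subset $F$ of it, the Cauchy--Schwarz inequality gives $S_c\one_F\ge|F|^{-1/2}K_c\one_F$. Thus $T^{1/q}\|S_c\one_F\|_r\ge\|S_c\one_F\|_1\ge\eta|F|^{1/2}$. Since $\|\one_F\|_r=|F|^{1/r}$ and $r<2$, it remains to let $|F|\to0$.
\end{proof}

\begin{example}\label{conv}
Let $a(t,s)=k_1(s-t)$ and $c(t,s)=k_2(s-t)$ with $k_1\in L^1(0,T)$ and $k_2\in L^2(0,T)$, and let $1\le q\le2$. Young's inequality in $L^r$ and in $L^{r/2}$ gives
\[
N_q(a\one_{I\times I},c\one_{I\times I})\le\|k_1\|_{L^1(0,|I|)}+\|k_2\|_{L^2(0,|I|)}.
\]
Therefore $\rho_q(a,c)=0$.
\end{example}

\section{Singular backward stochastic Volterra systems in mixed norm spaces}

Section 3.1 characterizes the admissible kernels for \eqref{bsvie}. Section 3.2 uses the same condition for forward equations, and Section 3.3 evaluates it in examples.

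\subsection{Well-posedness of singular BSVIEs}

As in \cite{Y08}, a pair $(Y,Z)\in\cH_\X$ is an \emph{adapted M-solution} if, for almost every $t$, almost surely, the $ds$-integral in \eqref{bsvie} converges absolutely, \eqref{bsvie} holds, and
\[
Y(t)=\E Y(t)+\int_0^tZ(t,s)\,dW(s).
\]
For given kernels $a,b,c$ we use the following assumption.

\medskip
\textbf{(H3.1)} The map $g:\Delta^*\times H\times\HS\times\HS\times\Omega\to H$ is measurable and adapted in $s$, $g(t,s,0,0,0)=0$, and
\[
|g(t,s,y,z_1,z_2)-g(t,s,y',z_1',z_2')|\le a(t,s)|y-y'|+b(t,s)|z_1-z_1'|+c(t,s)|z_2-z_2'|.
\]

A nonzero value $g(t,s,0,0,0)$ can be moved into the free term whenever $\int_t^T|g(t,s,0,0,0)|ds$ belongs to $\X$. We call $(a,b,c)$ \emph{admissible for $\X$} if \eqref{bsvie} has at least one adapted M-solution in $\cH_\X$ for every $\lambda>0$, every $g$ satisfying (H3.1) with the kernels $(\lambda a,\lambda b,\lambda c)$, and every $\psi\in\X(H)$. Here is the main result.

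\begin{theorem}\label{main}
Let $a,b,c$ be kernels, and let $\X$ be any of the spaces $\X_{p,q}$, $\tX_{p,q}$.

{\rm(i)} Let $\|b\|_*<\infty$. There is $\eps_0>0$, depending only on $\X$ and $\|b\|_*$, such that the following holds if $\rho_\X(a,c)<\eps_0$. For every $g$ satisfying {\rm(H3.1)} and every $\psi\in\X(H)$, equation \eqref{bsvie} has a unique adapted M-solution $(Y,Z)\in\cH_\X$, and
\begin{equation}\label{est}
\|Y\|_\X+\|[Z]\|_\X\le C\|\psi\|_\X.
\end{equation}
If $(\bar Y,\bar Z)$ is the solution for another such pair $(\bar g,\bar\psi)$, then
\begin{equation}\label{stab}
\|Y-\bar Y\|_\X+\|[Z-\bar Z]\|_\X\le C\Big\|\psi-\bar\psi+\int_\cdot^T(g-\bar g)(\cdot,s,\bar Y(s),\bar Z(\cdot,s),\bar Z(s,\cdot))\,ds\Big\|_\X.
\end{equation}
The constant $C$ depends only on $\X$ and the kernels.

{\rm(ii)} If $\|b\|_*=\infty$ or $\rho_\X(a,c)>\sqrt{\pi/2}$, then there are $g$ satisfying {\rm(H3.1)} and $\psi\in\X(H)$ for which \eqref{bsvie} has no adapted M-solution in $\cH_\X$.

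{\rm(iii)} The triple $(a,b,c)$ is admissible for $\X$ if and only if
\[
\|b\|_*<\infty\qquad\text{and}\qquad\rho_\X(a,c)=0.
\]
\end{theorem}

\begin{remark}
By Proposition \ref{test}(ii), a triple with $c\ne0$ can be admissible for $\X_{p,q}$ only if $q\le2$, and for $\tX_{p,q}$ only if $p,q\le2$. By Example \ref{conv}, such triples exist throughout these ranges.
\end{remark}

The proof rests on four lemmas. The first two give (i), and the last two are the main part of (ii).

\begin{lemma}\label{rep}
Each $\xi\in\X(H)$ has a unique $Z^\xi\in\cZ$ such that $\xi(t)=\E\xi(t)+\int_0^TZ^\xi(t,s)dW(s)$ for almost every $t$. Put $Y^\xi(t)=\E_t\xi(t)$. There is a constant $\Lambda\ge1$ such that, for all $\xi\in\X(H)$ and $Z\in\cZ$,
\[
\|Y^\xi\|_\X\le\Lambda\|\xi\|_\X,\qquad\|[Z^\xi]\|_\X\le\Lambda\|\xi\|_\X,\qquad\Big\|\int_0^TZ(\cdot,s)\,dW(s)\Big\|_\X\le\Lambda\|[Z]\|_\X.
\]
\end{lemma}

\begin{proof}
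We use the It\^o isomorphism of van Neerven--Veraar--Weis \cite[Theorem 3.5, with Propositions 2.10 and 2.12]{NVW}. It states that, for a UMD space $E$, $1<p<\infty$ and the Brownian filtration, the stochastic integral is an isomorphism from the adapted elements of $L^p(\Omega;\gamma(L^2(0,T;V),E))$ onto the mean zero elements of $L^p(\Omega,\cF_T;E)$. Here $\gamma$ denotes the $\gamma$-radonifying operators.

For $E=H$ the $\gamma$-space is $L^2(0,T;\HS)$. Applying the isomorphism for each $t$ gives the representation and the last two estimates in $\tX_{p,q}$.

For the UMD space $E=L^q(0,T;H)$, $1<q<\infty$, the $\gamma$-space is isomorphic to $L^q(0,T;L^2(0,T;\HS))$ by \cite[Proposition 2.6]{NVW}. The $E$-valued integral agrees with the $H$-valued one for almost every $t$, since it does so for elementary integrands. This gives the same conclusions in $\X_{p,q}$.

The first estimate now follows from $Y^\xi(t)=\E\xi(t)+\int_0^T\one_{\{s\le t\}}Z^\xi(t,s)dW(s)$ and \eqref{holder}.
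\end{proof}

For $Z\in\cZ$ we write $Z_0(t,s)=\one_{\{s\le t\}}Z(t,s)$.

\begin{lemma}\label{ker}
Let $\rho_\X(a,c)<\infty$. For every weight $w$ and every $(Y,Z)\in\cH_\X$,
\[
\Big\|w(\cdot)\int_\cdot^T\big(a(\cdot,s)|Y(s)|+c(\cdot,s)|Z(s,\cdot)|\big)ds\Big\|_\X\le N_q(a^w,c^w)\big(\|wY\|_\X+\|w[Z_0]\|_\X\big).
\]
\end{lemma}

\begin{proof}
Replacing $a,c,Y(s),Z(s,t)$ by $a^w,c^w,w(s)Y(s),w(s)Z(s,t)$, we may assume $w=1$. Let $x,y,z\ge0$ be deterministic and $\tilde z(s)=(\int_0^sz(s,t)^2dt)^{1/2}$. By Fubini's theorem and the Cauchy--Schwarz inequality,
\[
\int_0^Tx(t)\int_t^T\big(a(t,s)y(s)+c(t,s)z(s,t)\big)ds\,dt\le\int_0^T\big(yK_ax+\tilde zS_cx\big)ds\le(\|y\|_q+\|\tilde z\|_q)\|\Phi_{a,c}x\|_r.
\]
By duality,
\begin{equation}\label{det}
\Big\|\int_\cdot^T\big(a(\cdot,s)y(s)+c(\cdot,s)z(s,\cdot)\big)ds\Big\|_q\le N_q(a,c)(\|y\|_q+\|\tilde z\|_q).
\end{equation}
For $\X_{p,q}$, apply \eqref{det} for each $\omega$. For $\tX_{p,q}$, move the $L^p(\Omega)$ norm inside the integral and apply \eqref{det} to $y(s)=\|Y(s)\|_{L^p(\Omega)}$ and $z(s,t)=\|Z(s,t)\|_{L^p(\Omega)}$. If $p\le2$, Minkowski's inequality gives $\tilde z(s)\le\|[Z_0](s)\|_{L^p(\Omega)}$. If $p>2$, then $c=0$ and we take $z=0$ instead.
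\end{proof}

Next we truncate the kernels. Let $\delta_n=2^{-n}T$, and call the intervals $((i-1)\delta_n,i\delta_n]$ the \emph{cells} of level $n$. Let $D_n$ be the set of $(t,s)\in\Delta^*$ such that $t>\delta_n$ and $t,s$ lie in different cells. Put
\[
a_n=(a\wedge n)\one_{D_n},\qquad c_n=(c\wedge n)\one_{D_n},\qquad\Phi_n=\Phi_{a_n,c_n},\qquad\Phi=\Phi_{a,c}.
\]
Then $a_n\uparrow a$ and $c_n\uparrow c$ for $t>0$. The next lemma turns the absence of a good weight into a function $x$ that almost satisfies $x\le\kappa\Phi_nx$.

\begin{lemma}\label{sep}
Let $\kappa>0$ and $\kappa\rho_q(a,c)>1$. For all $M\ge1$ and $n_0\ge1$ there are $n\ge n_0$ and a bounded function $x\ge0$, vanishing on $[0,\delta_n]$, such that
\begin{equation}\label{almost}
\|x\|_r=1,\qquad\|(x-\kappa\Phi_nx)^+\|_r\le1/M.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that this fails for some $M$ and $n_0$. Then
\begin{equation}\label{gain}
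\|x\|_r\le M\|(x-\kappa\Phi_nx)^+\|_r,\qquad n\ge n_0,
\end{equation}
for all bounded $x\ge0$ vanishing on $[0,\delta_n]$. The function $\Phi_nx$ vanishes on $[0,\delta_n]$ and does not depend on the values of $x$ there. Since $M\ge1$, \eqref{gain} therefore holds for all bounded $x\ge0$. We derive a contradiction in each of three cases.

\emph{Case 1: $r=\infty$.} Iterate $x\mapsto1+\kappa\Phi_nx$, starting from $0$. On each cell, $\Phi_nx$ depends only on the earlier cells. So after $2^n$ steps we reach a bounded solution of $x_n=1+\kappa\Phi_nx_n$. These solutions increase with $n$, and $1\le x_n\le M$ a.e.\ by \eqref{gain}. Their limit is a weight $w$ with $w=1+\kappa\Phi w$ a.e. By \eqref{special}, $N_1(a^w,c^w)=\|w^{-1}\Phi w\|_\infty\le1/\kappa$, contrary to the hypothesis.

\emph{Case 2: $r<2$ and $c\ne0$.} Take $n\ge n_0$ with $c_n\ne0$. For $x=\one_F+\kappa\Phi_n\one_F$ we have $(x-\kappa\Phi_nx)^+\le\one_F$. Thus \eqref{gain} gives $\kappa\|S_{c_n}\one_F\|_r\le M\|\one_F\|_r$ for all $F$, contrary to Proposition \ref{test}(ii).

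\emph{Case 3: $r<\infty$, and $r\ge2$ or $c=0$.} For $x_1,x_2\ge0$,
\[
\big((\Phi_nx_1)^r+(\Phi_nx_2)^r\big)^{1/r}\le\Phi_n\big((x_1^r+x_2^r)^{1/r}\big).
\]
Indeed, for $K_{a_n}$ this is Minkowski's integral inequality in $\ell^r$, for $S_{c_n}$ it is that inequality in $\ell^{r/2}$, and the two are added by the triangle inequality in $\ell^r$. Hence the map $G_nu=(\kappa\Phi_n(u^{1/r}))^r$, defined for bounded $u\ge0$, is superadditive. It is positively homogeneous, so it is concave. It also increases with $n$. Therefore the set
\[
\mathcal C=\{f\in L^1(0,T):\ f\ge u-G_nu\text{ for some }n\ge n_0\text{ and some bounded }u\ge0\text{ with }\|u\|_1=1\}
\]
is convex.

With $x=u^{1/r}$ we have $(u-G_nu)^+\ge((x-\kappa\Phi_nx)^+)^r$. By \eqref{gain}, $\mathcal C$ is thus disjoint from the open convex set $\mathcal O=\{f\in L^1:\|f^+\|_1<M^{-r}\}$. The Hahn--Banach theorem provides $\phi\in L^\infty(0,T)$ with $\|\phi\|_\infty=1$ and
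\[
\inf_{f\in\mathcal C}\int_0^T\phi f\,dt\ge\sup_{f\in\mathcal O}\int_0^T\phi f\,dt.
\]
Since $\mathcal O$ contains all nonpositive functions in $L^1$, we have $\phi\ge0$. Since it contains the open ball of radius $M^{-r}$, the supremum is at least $M^{-r}$. By homogeneity,
\[
0\le\int_0^T\phi\,G_nu\,dt\le\int_0^T(\phi-M^{-r})u\,dt
\]
for all $n\ge n_0$ and all bounded $u\ge0$. In particular $\phi\ge M^{-r}$, so $w=\phi^{-1/r}$ is a weight. Monotone convergence now gives $\kappa\|w^{-1}\Phi x\|_r\le\|x/w\|_r$ for all $x\ge0$. This says that $N_q(a^w,c^w)\le1/\kappa$, contrary to the hypothesis.
\end{proof}

Fix unit vectors $e\in H$ and $v\in V$, and let $W^v=W(\cdot)v$, a real Brownian motion. From the function $x$ we now build an equation with a large solution. The difficulty is that $Z(s,t)$ cannot be prescribed, since it is determined by $Y(s)$. We control it through the sign of $Y(s)$.

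\begin{lemma}\label{bad}
Let $0<\kappa<\sqrt{2/\pi}$. Let $x\ge0$ be bounded, vanish on $[0,\delta_n]$ and satisfy \eqref{almost}. Let $\Gamma\in\cF_{\delta_n}$ with $\PP(\Gamma)>0$. Then there are $g_\Gamma$ satisfying {\rm(H3.1)} with the kernels $(a,0,c)$, and $\psi_\Gamma$ with $\|\psi_\Gamma\|_\X=1$, both vanishing outside $\Gamma$, with the following property. If $\alpha>0$ and $(Y,Z)\in\cH_\X$ is an adapted M-solution for data $(g,\psi)$ such that $\one_\Gamma g=g_\Gamma$ and $\one_\Gamma\psi=\alpha\psi_\Gamma$, then
\[
\|Y\|_\X\ge\alpha M/2.
\]
\end{lemma}

\begin{proof}
Step 1: Gaussian test variables. For $t<s$ put $\theta(s,t)=c_n(t,s)x(t)/S_{c_n}x(s)$ if the denominator is positive, and $\theta(s,t)=s^{-1/2}$ otherwise. In both cases,
\begin{equation}\label{theta}
\int_0^s\theta(s,t)^2dt=1,\qquad c_n(t,s)x(t)=\theta(s,t)S_{c_n}x(s)\quad\text{for a.e. }t<s.
\end{equation}
Let $\chi_1,\chi_2,\dots$ be the Rademacher functions on $[0,1]$, and define
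\[
\gamma_j(s)=\int_0^s\chi_j\Big(\int_0^t\theta(s,u)^2du\Big)\theta(s,t)\,dW^v(t).
\]
By a change of variables, the integrands are orthonormal in $L^2(0,s)$. So for fixed $s$ the $\gamma_j(s)$ are independent standard normal variables, and $\frac1N\sum_{j\le N}|\gamma_j(s)|\to\sqrt{2/\pi}$ in $L^2(\Omega)$. Consequently, for each $R\in L^2(\Omega)$ with $R\ge0$ there is $j$ such that
\begin{equation}\label{choice}
\E[R\,|\gamma_j(s)|]\ge\kappa\,\E R.
\end{equation}

Step 2: Construction of the data. Choose a bounded $f\ge0$, vanishing on $[0,\delta_n]$, with $\|f\|_q=1$ and $\int_0^Tfx\,dt\ge\frac12$. For $r<\infty$ one can take $f=x^{r-1}$, and for $r=\infty$ a multiple of $\one_{\{x\ge1/2\}}$.

We define an adapted process $y$ and $z=Z^y$ cell by cell, from right to left. Suppose that they are known on the cells after the one containing $t$. Set
\begin{equation}\label{R}
R(t)=\PP(\Gamma)^{-1/p}\one_\Gamma f(t)+\E_t\int_t^T\big(a_n(t,s)|y(s)|+c_n(t,s)|z(s,t)|\big)ds.
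\end{equation}
The integral involves only later cells, and it is zero on the last cell. Let $j(t)$ be the least index for which \eqref{choice} holds with $R=R(t)$ and $s=t$. Put
\[
\sigma(t)=\operatorname{sgn}\gamma_{j(t)}(t)\in\{-1,1\},\qquad y(t)=\sigma(t)R(t)e.
\]
The function $j(\cdot)$ is deterministic and measurable, so $\sigma$ and $y$ are adapted. Since $a_n,c_n,f$ are bounded, Lemma \ref{rep} with $p=q=2$ shows inductively that $R$, $y$ and $z$ are square integrable on each cell. Hence the recursion is well defined for almost every $t$. On the first cell, $y=0$. Now define
\[
g_\Gamma(t,s,y',z_1,z_2)=\one_\Gamma\sigma(t)\big(a_n(t,s)|y'|+c_n(t,s)|z_2|\big)e,\qquad\psi_\Gamma(t)=\PP(\Gamma)^{-1/p}\one_\Gamma\sigma(t)f(t)e.
\]
The generator vanishes for $t\le\delta_n$, so it is $\cF_t$-measurable and satisfies (H3.1). By \eqref{holder}, $\|\psi_\Gamma\|_\X=1$.

Step 3: A lower bound. Let $\mu(s)=\E R(s)=\E|y(s)|$. By the choice of $j(s)$ and It\^o's isometry,
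\[
\kappa\mu(s)\le\E\big[\langle y(s),e\rangle\gamma_{j(s)}(s)\big]\le\int_0^s\theta(s,t)\,\E|z(s,t)|\,dt.
\]
In view of \eqref{theta}, this gives $\int_0^sc_n(t,s)x(t)\E|z(s,t)|dt\ge\kappa\mu(s)S_{c_n}x(s)$. Take expectations in \eqref{R}, multiply by $x(t)$ and integrate. Since $\kappa<1$,
\[
\int_0^T\mu x\,dt\ge\tfrac12\PP(\Gamma)^{1-1/p}+\kappa\int_0^T\mu\,\Phi_nx\,ds.
\]
All terms are finite. Hence \eqref{almost} yields
\begin{equation}\label{lower}
\tfrac12\PP(\Gamma)^{1-1/p}\le\int_0^T\mu\,(x-\kappa\Phi_nx)^+dt\le\|\mu\|_q/M.
\end{equation}

Step 4: Identification of the solution. Let $(Y,Z)$ be as in the statement. We show that $\one_\Gamma Y=\alpha y$ on $(\delta_n,T]$, again from right to left. Suppose that this holds for $s$ in the cells after the one containing $t>\delta_n$. Because $\Gamma\in\cF_{\delta_n}$, for these $s$ we have
\[
\alpha y(s)=\one_\Gamma\E_{\delta_n}Y(s)+\int_{\delta_n}^s\one_\Gamma Z(s,u)\,dW(u).
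\]
By uniqueness of the representation, $\one_\Gamma Z(s,\cdot)=\alpha z(s,\cdot)$ on $(\delta_n,s)$. Applying $\E_t$ to \eqref{bsvie} and multiplying by $\one_\Gamma$, we get
\[
\one_\Gamma Y(t)=\E_t\Big[\alpha\psi_\Gamma(t)+\int_t^Tg_\Gamma(t,s,Y(s),Z(t,s),Z(s,t))\,ds\Big]=\alpha\sigma(t)R(t)e=\alpha y(t).
\]
Thus $\alpha\mu(t)\le\E[\one_\Gamma|Y(t)|]$ for almost every $t\in[0,T]$. The conclusion follows from \eqref{holder} and \eqref{lower}.
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem \ref{main}]
Steps 1 and 2 prove (i), and Steps 3 to 5 prove (ii). Part (iii) follows from (i) and (ii) applied to $(\lambda a,\lambda b,\lambda c)$, because $\rho_\X(\lambda a,\lambda c)=\lambda\rho_\X(a,c)$.

\smallskip
Step 1: An equivalent norm. Choose an integer $J\ge1$ with $J\ge16\Lambda^2\|b\|_*^2$, and put $\eps_0=2^{-J-2}/\Lambda$. Assume $\rho_\X(a,c)<\eps_0$, and fix a weight $w$ with $N_q(a^w,c^w)\le\eps_0$. Let $\tau_0(t)=t$, $\tau_J(t)=T$ and
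\[
\tau_j(t)=T\wedge\inf\Big\{u\in[t,T]:\int_t^ub(t,s)^2ds>j\|b\|_*^2/J\Big\},\qquad0<j<J.
\]
These functions are measurable, and for almost every $t$,
\begin{equation}\label{slice}
\Big(\int_{\tau_{j-1}(t)}^{\tau_j(t)}b(t,s)^2ds\Big)^{1/2}\le\frac1{4\Lambda},\qquad1\le j\le J.
\end{equation}
For $U=(Y,Z)\in\cH_\X$ and $1\le j\le J$, let $Z_j(t,s)=\one_{\{\tau_{j-1}(t)<s\le\tau_j(t)\}}Z(t,s)$, and set
\[
\nu_0(U)=\|wY\|_\X+\|w[Z_0]\|_\X,\qquad\nu_j(U)=\|w[Z_j]\|_\X,\qquad\tn{U}=\sum_{j=0}^J2^j\nu_j(U).
\]
This is an equivalent norm on $\cH_\X$.

\smallskip
Step 2: The contraction. For $U=(Y,Z)\in\cH_\X$ put
\[
\xi(t)=\psi(t)+\int_t^Tg(t,s,Y(s),Z(t,s),Z(s,t))\,ds,\qquad\Theta U=(Y^\xi,Z^\xi).
\]
By Lemma \ref{ker} and the bound $\int_t^Tb(t,s)|Z(t,s)|ds\le\|b\|_*[Z](t)$, the integral converges absolutely and $\xi\in\X(H)$. So $\Theta$ maps $\cH_\X$ into itself. By the uniqueness in Lemma \ref{rep}, its fixed points are exactly the adapted M-solutions.

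Take $U,U'\in\cH_\X$ and write $\nu_i=\nu_i(U-U')$. Let $G(t,s)$ be the difference of the corresponding values of $g$, and let $\xi_j(t)=\int_{\tau_{j-1}(t)}^TG(t,s)ds$ for $1\le j\le J$. Lemma \ref{ker} and \eqref{slice} give
\[
\|w\xi_j\|_\X\le\eps_0\nu_0+\frac1{4\Lambda}\sum_{i=j}^J\nu_i.
\]
We have $\Theta U-\Theta U'=(Y^{\xi_1},Z^{\xi_1})$. Since $G(t,\cdot)$ is adapted, $\xi_1(t)-\xi_j(t)$ is $\cF_{\tau_{j-1}(t)}$-measurable. Hence $Z^{\xi_1}(t,s)=Z^{\xi_j}(t,s)$ for $s>\tau_{j-1}(t)$. Multiplication by the deterministic factor $w(t)$ commutes with the maps of Lemma \ref{rep}. Therefore
\[
\nu_0(\Theta U-\Theta U')\le2\Lambda\|w\xi_1\|_\X,\qquad\nu_j(\Theta U-\Theta U')\le\Lambda\|w\xi_j\|_\X,\quad1\le j\le J.
\]
Using $2+\sum_{j=1}^i2^j=2^{i+1}$, we obtain
\[
\tn{\Theta U-\Theta U'}\le2^{J+1}\Lambda\eps_0\nu_0+\frac14\sum_{i=1}^J2^{i+1}\nu_i=\frac12\tn{U-U'}.
\]
Thus $\Theta$ has a unique fixed point $U$. Let $\bar\Theta$ and $\bar U$ correspond to $(\bar g,\bar\psi)$. Then $\tn{U-\bar U}\le2\tn{\Theta\bar U-\bar\Theta\bar U}$, and Lemma \ref{rep} gives \eqref{stab}. The choice $\bar g=g$, $\bar\psi=0$ gives \eqref{est}.

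\smallskip
Step 3: The case $\rho_q(a,c)>\sqrt{\pi/2}$. Fix $\kappa<\sqrt{2/\pi}$ with $\kappa\rho_q(a,c)>1$. For $n\ge1$, let $\Omega_n$ be an event of probability $2^{-n}$ determined by $W^v(\delta_n)-W^v(\delta_{n+1})$. The events $\Gamma_n=\Omega_n\setminus\bigcup_{j>n}\Omega_j$ are disjoint, and $\Gamma_n\in\cF_{\delta_n}$. By independence, $\PP(\Gamma_n)=2^{-n}\prod_{j>n}(1-2^{-j})>0$.

Lemma \ref{sep} gives levels $n_1<n_2<\cdots$ and functions satisfying \eqref{almost} with $n=n_k$ and $M=4^k$. Apply Lemma \ref{bad} on $\Gamma_{n_k}$, and put
\[
g=\sum_{k\ge1}g_{\Gamma_{n_k}},\qquad\psi=\sum_{k\ge1}2^{-k}\psi_{\Gamma_{n_k}}.
\]
As the events are disjoint, $g$ satisfies (H3.1). Also $\|\psi\|_\X\le1$. A solution in $\cH_\X$ would satisfy $\|Y\|_\X\ge2^{k-1}$ for every $k$, so there is none.

\smallskip
Step 4: The case $\X=\tX_{p,q}$, $p>2$, $c\ne0$. There are $0<\delta<\tau<T$, $\eta>0$ and a set $F\subset(\delta,\tau)$ of positive measure on which $\int_\tau^T(c(t,s)\wedge1)ds\ge\eta$. For $N\ge1$, split $F$ into $N$ sets $F_j$ of equal measure, and split $\Omega$ into $N$ events $\Omega_j'\in\cF_\delta$ of equal probability. The adapted process $\zeta_N=\sqrt N\sum_j\one_{F_j\times\Omega_j'}$ satisfies
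\[
\int_0^T\zeta_N(t)^2dt=|F|,\qquad\|\zeta_N(t)\|_{L^p(\Omega)}=N^{1/2-1/p}\quad(t\in F).
\]
Choose $N_k$ with $N_k^{1/2-1/p}\ge4^k$, and let $\zeta=\sum_{k\ge1}2^{-k}\zeta_{N_k}$. Then $\int_0^T\zeta^2dt\le|F|$, while $\zeta(t)\notin L^p(\Omega)$ for $t\in F$. Take
\[
\psi(t)=\one_{\{t>\tau\}}\,e\int_0^\tau\zeta\,dW^v,\qquad g(t,s,y,z_1,z_2)=\one_{\{t<\tau<s\}}(c(t,s)\wedge1)|z_2|e.
\]
Then $\psi\in\X(H)$ by Lemma \ref{rep}. Any solution has $Y(s)=\psi(s)$ for $s>\tau$, hence $|Z(s,t)|=\zeta(t)$ for $t<\tau<s$. It follows that $|Y(t)|\ge\eta\zeta(t)$ for almost every $t\in F$, which contradicts $Y\in\X(H)$.

\smallskip
Step 5: The case $\|b\|_*=\infty$. By monotone convergence there are integers $n_k$ such that $\int_t^T(b\wedge n_k)^2ds\ge16^k$ on a set $F_k$ of positive measure. After shrinking these sets we may assume that they are disjoint. For $t\in F_k$ and $s>t$, let
\[
\tilde b(t,s)=b(t,s)\wedge n_k,\quad\beta(t)=\Big(\int_t^T\tilde b(t,s)^2ds\Big)^{1/2},\quad f(t)=\frac{2^{-k}}{|F_k|^{1/q}},\quad\zeta(t,s)=\frac{f(t)\tilde b(t,s)}{\beta(t)},
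\]
and let these functions vanish elsewhere. Take $g=\tilde b(t,s)|z_1|e$ and $\psi(t)=e\int_t^T\zeta(t,s)dW^v(s)$. Since $[\zeta]=f\in L^q(0,T)$, we have $\psi\in\X(H)$.

If $(Y,Z)\in\cH_\X$ is a solution, then $\one_{F_k}(t)(Y(t),Z(t,s))$ is a solution for the data $(\one_{F_k}(t)g,\one_{F_k}\psi)$. So is the deterministic pair $\one_{F_k}(t)\big(f(t)\beta(t)e,\ \zeta(t,s)\langle v,\cdot\rangle e\big)$. The two agree by part (i), applied with the constant kernels $(0,n_k,0)$. Hence $\|Y\|_\X\ge\|\one_{F_k}f\beta\|_q\ge2^k$ for every $k$, a contradiction.
\end{proof}

\begin{remark}
We add three comments on the proof.
\begin{itemize}
\item[(i)] Exponential weights were used for BSVIEs in \cite{SW,H}. In \cite[Remark 3.7]{WZ} it is noted that they call for stronger integrability of the kernels, and the proof there is an induction over subintervals, following \cite{Y08}. Theorem \ref{main} shows that no admissible triple is lost once all bounded measurable weights are allowed. Cutting time into pieces on which $b$ is small is a standard device for BSDEs, see e.g.\ \cite{DT}. Here the pieces depend on $t$.
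\item[(ii)] Inequality \eqref{gain} is a sublinear version of the uniform small-gain condition for positive linear operators studied by Gl\"uck--Mironchenko \cite{GM}. Optimal diagonal scaling of nonnegative matrices goes back to Stoer--Witzgall \cite{StW}. Producing a weight by separation, as in Case 3 of Lemma \ref{sep}, is the method of Maurey's factorization theorems \cite{M}.
\item[(iii)] For $\X=\X_{p,q}$, Lemma \ref{ker} and Steps 1--2 use the kernels only path by path. So part (i) also holds for random kernels adapted in $s$, provided that $\|b(\omega)\|_*$ is bounded by a constant and that $N_q(a^w(\omega),c^w(\omega))\le\eps_0$ a.s.\ for one deterministic weight $w$. That constant replaces $\|b\|_*$ in Step 1, and the $\tau_j(t)$ become stopping times.
\end{itemize}
\end{remark}

\subsection{Well-posedness of singular forward SVIEs}

The condition $\rho_q(a,c)=0$ also applies, with the conjugate exponent in time, to the forward stochastic Volterra integral equation (SVIE)
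\begin{equation}\label{svie}
X(s)=\varphi(s)+\int_0^sA(s,t,X(t))\,dt+\int_0^sB(s,t,X(t))\,dW(t),\qquad s\in[0,T].
\end{equation}
For a treatment of general kernels through resolvents, see Zhang \cite{Z} and Kalinin \cite{K}.

\medskip
\textbf{(H3.2)} The maps $A$ and $B$, with values in $H$ and $\HS$, are measurable, are adapted in $t$ and vanish at $x=0$. They are Lipschitz in $x\in H$ with constants $a(t,s)$ and $c(t,s)$, respectively.

\begin{theorem}\label{forward}
Let $1<p,q<\infty$, $\rho_q(a,c)=0$ and $\X=\X_{p,r}$, and let {\rm(H3.2)} hold. For each $\varphi\in\X_\FF(H)$, equation \eqref{svie} has a unique solution $X\in\X_\FF(H)$. The map $\varphi\mapsto X$ is Lipschitz, and $\|X\|_\X\le C\|\varphi\|_\X$.
\end{theorem}

\begin{proof}
Let $\mathcal TX$ be the right side of \eqref{svie}, so that $\mathcal T0=\varphi$. For a weight $w$ and $x=|X-X'|/w$, Lemma \ref{rep} gives
\[
\|(\mathcal TX-\mathcal TX')/w\|_\X\le\|K_{a^w}x\|_\X+\Lambda\|S_{c^w}x\|_\X\le(1+\Lambda)N_q(a^w,c^w)\|x\|_\X.
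\]
For a suitable $w$ the factor is at most $\frac12$, and the contraction principle applies.
\end{proof}

\subsection{Examples of admissible and inadmissible kernels}

We begin with kernels that are singular both on the diagonal and at $t=0$.

\begin{example}\label{power}
For $\alpha\in\mathbb R$ and $\beta\ge0$, let $k_{\alpha,\beta}(t,s)=(s/t)^\beta(s-t)^{-\alpha}$. Let $1\le q\le2$, $a=k_{\alpha_1,\beta_1}$ and $c=k_{\alpha_2,\beta_2}$. We claim that $\rho_q(a,c)=0$ if
\begin{equation}\label{range}
\alpha_1<1,\qquad\beta_1<\frac1q,\qquad\alpha_2<\frac12,\qquad\Big(\beta_2=0\ \text{ or }\ \beta_2<\frac1q-\frac12\Big),
\end{equation}
and that $\rho_q(a,c)=\infty$ otherwise.

Write $P_{\alpha,\beta}=K_{k_{\alpha,\beta}}$, so that $(S_cx)^2=P_{2\alpha_2,2\beta_2}(x^2)$. Let $1\le m\le\infty$ and $\alpha<1$, and assume $\beta=0$ or $\beta<1-1/m$. Then the norm of $\one_IP_{\alpha,\beta}\one_I$ on $L^m(0,T)$ is at most $C|I|^{1-\alpha}$ for every interval $I$. If $\beta=0$, and in general on the region $t>s/2$, this follows from Young's inequality. For $t,s\in I$ with $t\le s/2$, the kernel is at most $2|I|^{1-\alpha}s^{\beta-1}t^{-\beta}$, and Hardy's inequality applies.

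In all other cases $P_{\alpha,\beta}$ is unbounded on $L^m$. If $\alpha\ge1$, then $P_{\alpha,\beta}1=\infty$. If $\beta>0$ and $\beta\ge1-1/m$, then $\int_0^{T/4}t^{-\beta}u(t)dt=\infty$ for some $u\ge0$ in $L^m$, so $P_{\alpha,\beta}u=\infty$ on $(T/2,T)$. The claim follows by taking $m=r$ and $m=r/2$ and using Proposition \ref{test}(i).
\end{example}

Next we return to Example \ref{exintro}.

\begin{example}\label{fbm}
Up to a positive constant, the kernel of fractional Brownian motion is \cite[Section 5.1]{N}
\[
K_h(s,t)=\begin{cases}\displaystyle t^{\frac12-h}\int_t^s(u-t)^{h-\frac32}u^{h-\frac12}du,&h>\frac12,\\[8pt]
\displaystyle(s/t)^{h-\frac12}(s-t)^{h-\frac12}+(\tfrac12-h)\,t^{\frac12-h}\int_t^su^{h-\frac32}(u-t)^{h-\frac12}du,&h<\frac12.\end{cases}
\]
Its ratio to $k_{\frac12-h,|h-\frac12|}(t,s)$ is a positive continuous function of $t/s\in(0,1)$, with finite positive limits at both ends. So the two kernels are comparable. Let $c(t,s)=K_h(s,t)$, let $a=c$ or $a=0$, and let $\|b\|_*<\infty$. By Example \ref{power} and Proposition \ref{test}(ii), the triple $(a,b,c)$ is admissible for $\X_{p,q}$ if and only if
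\[
q<\frac1{\max\{h,1-h\}}.
\]
In particular, it is not admissible for $q=2$.
\end{example}

The third example shows that \eqref{wz2} is not necessary, and that admissibility is not a pair of separate conditions on $a$ and on $c$.

\begin{example}\label{blocks}
Let $q=2$, $Q_n=[T-2^{-n}T,\,T-2^{-n-1}T)$ and $f_n=|Q_n|^{-1/2}\one_{Q_n}$ for $n\ge0$. Put
\[
a(t,s)=\sum_{n\text{ even}}f_n(t)f_{n+1}(s),\qquad c(t,s)=\sum_{n\text{ odd}}\one_{Q_n}(t)f_{n+1}(s).
\]
Then $N_2(a,0)=N_2(0,c)=1$. The kernel $a$ is not square integrable, and $c$ violates \eqref{wz2} on the last interval of any partition. The weight equal to $\eta$ on the odd intervals and to $1$ elsewhere gives $c^w=\eta c$. Thus $\rho_2(0,c)=0$, and in the same way $\rho_2(a,0)=0$. So $(a,0,0)$ and $(0,0,c)$ are admissible for $\X_{p,2}$.

However, $(a,0,c)$ is not. The function $x=f_0+\dots+f_n$ satisfies $x\le f_0+\Phi_{a,c}x$. If $\nu=N_2(a^w,c^w)<1$ for some weight, then $(1-\nu)\|x/w\|_2\le\|f_0/w\|_2$. This is false for large $n$, so $\rho_2(a,c)\ge1$.
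\end{example}

The last example is critical, in the sense that the size of the Lipschitz constant matters.

\begin{example}\label{critical}
Let $a=b=0$ and $c(t,s)=\gamma/\sqrt{T-t}$ with $\gamma>0$. By \eqref{special},
\[
N_2(0,c^w)^2=\gamma^2\esssup_t\frac{w(t)^2}{T-t}\int_t^T\frac{ds}{w(s)^2}\ge\gamma^2,
\]
with equality for $w=1$. Hence $\rho_2(0,c)=\gamma$. In $\X_{p,2}$, all equations with this kernel are well posed if $\gamma$ is small, and some have no solution if $\gamma>\sqrt{\pi/2}$. The value $\gamma=\sqrt2$ is used in \cite[Example 2.1]{WZ} as a kernel that violates \eqref{wz2}. Since $\sqrt2>\sqrt{\pi/2}$, solvability itself fails for that kernel.
\end{example}

\section{An optimal control problem}

We use Theorems \ref{main} and \ref{forward} to derive a maximum principle in which the state and the adjoint process have conjugate exponents. Consider
\begin{equation}\label{state}
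X(s)=\varphi(s)+\int_0^sa(t,s)[A_1X(t)+B_1u(t)]\,dt+\int_0^sc(t,s)[A_2X(t)+B_2u(t)]\,dW(t),
\end{equation}
with the cost $\mathcal J(u)=\E\int_0^T\ell(X(t),u(t))\,dt$.

\medskip
\textbf{(H4.1)} We have $1<q\le2$ and $\rho_q(a,c)=0$. The control region $U$ is a nonempty convex subset of a separable Hilbert space $\mathfrak U$. The linear operators $A_1:H\to H$, $B_1:\mathfrak U\to H$, $A_2:H\to\HS$ and $B_2:\mathfrak U\to\HS$ are bounded. The function $\ell:H\times\mathfrak U\to\mathbb R$ has a Lipschitz gradient, and $\varphi$ is adapted with $\|\varphi\|_{\X_{r,r}}<\infty$.

\medskip
A control is an adapted $U$-valued process with $\|u\|_{\X_{r,r}}<\infty$. By the estimate in the proof of Theorem \ref{forward}, the terms containing $u$ can be added to $\varphi$. So \eqref{state} has a unique solution in $\X_{r,r}(H)$, and $\mathcal J(u)$ is finite because $r\ge2$.

\medskip
\textbf{Problem (C).} Minimize $\mathcal J$ over all controls.

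\begin{theorem}\label{mp}
Let {\rm(H4.1)} hold and let $(\bar X,\bar u)$ be an optimal pair. Write $\ell_x(t)$, $\ell_u(t)$ for the partial gradients of $\ell$ along this pair. Then
\begin{equation}\label{adj}
Y(t)=\ell_x(t)+\int_t^T\big[a(t,s)A_1^*Y(s)+c(t,s)A_2^*Z(s,t)\big]ds-\int_t^TZ(t,s)\,dW(s)
\end{equation}
has a unique adapted M-solution in $\cH_{\X_{q,q}}$, and every control $u$ satisfies
\[
\E\int_0^T\Big\langle\ell_u(t)+\int_t^T\big[a(t,s)B_1^*Y(s)+c(t,s)B_2^*Z(s,t)\big]ds,\ u(t)-\bar u(t)\Big\rangle dt\ge0.
\]
\end{theorem}

\begin{proof}
Since $\ell_x\in\X_{r,r}(H)\subset\X_{q,q}(H)$, Theorem \ref{main} applies to \eqref{adj}. Let $\hat u=u-\bar u$, and let $\hat X$ be the difference of the two states. The control $\bar u+\eps\hat u$ has the state $\bar X+\eps\hat X$. Optimality therefore gives
\begin{equation}\label{var}
\E\int_0^T\big[\langle\ell_x,\hat X\rangle+\langle\ell_u,\hat u\rangle\big]dt\ge0.
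\end{equation}
Following the duality argument of \cite{Y08}, we compute $D=\E\int_0^T\langle\hat X,Y\rangle dt$ in two ways. For almost every $s$, the stochastic integral in $\hat X(s)$ is the terminal value of an $L^r$ martingale, and $Y(s)$ is that of an $L^q$ martingale. So \eqref{state} and the M-solution property give
\[
D=\E\iint_{\Delta^*}\big[a(t,s)\langle A_1\hat X(t)+B_1\hat u(t),Y(s)\rangle+c(t,s)\langle A_2\hat X(t)+B_2\hat u(t),Z(s,t)\rangle\big]dsdt.
\]
On the other hand, \eqref{adj} gives
\[
D=\E\int_0^T\langle\hat X,\ell_x\rangle dt+\E\iint_{\Delta^*}\big[a(t,s)\langle A_1\hat X(t),Y(s)\rangle+c(t,s)\langle A_2\hat X(t),Z(s,t)\rangle\big]dsdt.
\]
The integrals converge absolutely by Lemma \ref{ker} and H\"older's inequality. Subtract the two identities and insert the result into \eqref{var}.
\end{proof}

By Example \ref{fbm}, Theorem \ref{mp} covers $a(t,s)=c(t,s)=K_h(s,t)$ for every $h\in(0,1)$, $h\ne\frac12$, provided that $r>1/\min\{h,1-h\}$.

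\section{Concluding remark}

We have determined the deterministic Lipschitz kernels that are admissible for \eqref{bsvie} in two scales of mixed norm spaces. The necessity concerns the whole class of random generators with the given kernels. An individual equation may still be solvable because of signs or cancellations. For one fixed triple, without its multiples, Theorem \ref{main} does not decide the range $\eps_0\le\rho_\X(a,c)\le\sqrt{\pi/2}$. For random kernels we have only a sufficient condition.

\section{Appendix}

Here we check that the earlier kernel assumptions are special cases of the condition in Theorem \ref{main}(iii).

\subsection{Comparison with Wang--Zheng \cite{WZ}}

The kernels $a,b,c$ are called $L_y,L_{z_1},L_{z_2}$ in \cite{WZ}. Assume \eqref{wz1}--\eqref{wz2}. By \eqref{special}, for every interval $I$,
\[
N_2(a\one_{I\times I},c\one_{I\times I})\le\|a\one_{I\times I}\|_{L^2(\Delta^*)}+\|c\one_{I\times I}\|_*<\infty.
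\]
The first term is small when $I$ is short. The second is small on the intervals in \eqref{wz2} and on their subintervals. Proposition \ref{test}(i) gives $\rho_2(a,c)=0$.

Thus Theorem \ref{main} with $p=q=2$ contains \cite[Theorem 3.3]{WZ}, including both of its estimates. Under the same hypotheses it gives well-posedness in $L^p(\Omega;L^2(0,T))$ for all $1<p<\infty$, and in $L^2(0,T;L^p(\Omega))$ for $1<p\le2$.

The inclusion is strict already for $p=q=2$. The kernel $a=k_{\alpha,\beta}$ with $\frac12\le\alpha<1$ and $0<\beta<\frac12$ is allowed by \eqref{range}. It is neither square integrable nor dominated by a convolution kernel. The kernel $c$ of Example \ref{blocks} is allowed although it violates \eqref{wz2}.

\subsection{Comparison with \cite{H,HT,W,SWY,Z}}

Convolution kernels with $a$ integrable and $b,c$ square integrable, the type used in the $L^2$ theory of \cite{H}, are admissible for $\X_{p,q}$ for all $1<p<\infty$ and $1<q\le2$, by Example \ref{conv}. This includes the constant kernels for which \cite{HT} treats $\X_{p,2}$ with $p\ge2$.

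In \cite{W}, where $p=q\in(1,2)$, it is assumed that
\[
\sup_s\int_0^sa(t,s)^qdt+\sup_s\int_0^sc(t,s)^{\frac{2q}{2-q}}dt+\sup_t\int_t^Tb(t,s)^{2+\eps}ds<\infty.
\]
H\"older's inequality then gives $\|\Phi_{a,c}x\|_\infty\le C\|x\|_r$. Hence $N_q(a\one_{I\times I},c\one_{I\times I})\le C|I|^{1/r}$ and $\rho_q(a,c)=0$. For $c=(s-t)^{-\alpha}$ that assumption requires $\alpha<\frac1q-\frac12$, whereas the exact range is $\alpha<\frac12$. For $p=q>2$, Theorem \ref{main}(ii) shows that the loss of integrability found in \cite{SWY} for $c=1$ occurs for every nonzero kernel $c$.

Finally, the forward theory of \cite{Z} uses kernels $k$ such that $\int_0^sk(t,s)dt$ is bounded and $\int_{(s-\eps)^+}^sk(t,s)dt\to0$ as $\eps\to0$, uniformly in $s$. If $a$ and $c^2$ are of this kind, then \eqref{special} and Proposition \ref{test}(i) give $\rho_1(a,c)=0$. For $\|b\|_*<\infty$, equation \eqref{bsvie} is then well posed in $L^1(0,T;L^p(\Omega))$, $1<p\le2$. The two types of singularity that are contrasted in the Appendix of \cite{WZ} therefore belong to the endpoints $q=1$ and $q=2$ of one criterion.

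\end{document}
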